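# THE PRICE OF ONE PASS: EXACT REGRET EXPONENTS FOR ONLINE THOMPSON SAMPLING IN LOGISTIC BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

OnlineTS runs Thompson sampling on a Gaussian posterior that is updated once per observation. In typical samples this posterior is asymptotically indistinguishable from the batch one. We ask whether the two also explore equally well, and answer the question for logistic bandits with standard basis contexts. Almost surely, OnlineTS has logarithmic regret with an explicit constant, even without a warm start. Its expected regret undergoes a phase transition at the inflection point of the link. It is logarithmic whenever the best mean is at most $1/2$, while every larger best mean admits instances with regret $T^{1-\gamma+o(1)}$, $\gamma<1$. We identify $\gamma$ exactly through an ordinary differential equation. On some instances the batch Laplace update has logarithmic expected regret and OnlineTS has an exponent arbitrarily close to one. Finally, with any polylogarithmic warm start, OnlineTS has Bayesian regret $T^{1-o(1)}$ with two arms and a correctly specified prior.

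## 1 INTRODUCTION

Exact posteriors in generalized linear bandits (GLBs) are costly to maintain, so Thompson sampling (TS) is usually run on a Gaussian approximation. The batch Laplace approximation re-evaluates the curvature of every past observation at the newest estimate. The OnlineTS algorithm of Anonymous (2027) does this only during a warm start of $t_0$ rounds. Afterwards it evaluates each curvature once, when the observation arrives.

Existing results suggest that little is lost. For non-adaptive data, the one-pass posterior approaches the exact posterior in total variation (Lee et al., 2026). For bandits, Anonymous (2027) proves $\widetilde O(\sqrt T)$ regret under a condition (A3), which requires the smallest eigenvalue of the accumulated Hessian to grow linearly. That paper also reports good performance when the contexts are standard basis vectors, and leaves the explanation open. For these contexts (A3) forces every arm to be played linearly often, so it is incompatible with sublinear regret.

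Expected regret, however, depends on rare samples in which the best arm looks bad, and total variation does not resolve such samples. This leads to our question: *what does it cost to never revise a curvature?* We answer it for the logistic model with basis contexts, without changing the algorithm.

The answer comes from a large deviation analysis of the one-pass recursion. Its rate function differs from that of the batch estimator, because the recursion remembers the order of the rewards. When the true mean exceeds $1/2$, an optimal route to a confident underestimate first collects failures at the inflection point, where they receive the greatest weight. Table 1 lists the consequences.

**Table 1:** Regret of OnlineTS with basis contexts. The exponent $\gamma$ is defined in (3.2) and the constant $C^*$ in (4.2). The first three rows hold for every fixed $t_0\ge0$, and the last for polylogarithmic $t_0$.

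| Setting | Almost sure regret | Expected regret |
|---|---|---|
| Best mean $\le 1/2$ | $(C^*+o(1))\log T$ | $(C^*+o(1))\log T$ |
| Best mean $>1/2$, $\gamma>1$ | $(C^*+o(1))\log T$ | $(C^*+o(1))\log T$ |
| Best mean $>1/2$, $\gamma\le1$ | $(C^*+o(1))\log T$ | $T^{1-\gamma+o(1)}$ |
| Two arms drawn from the prior | $(C^*+o(1))\log T$ | $T^{1-o(1)}$ |

Section 2 describes the model and the algorithm, and Section 3 constructs the rate function. Section 4 states the concentration and regret theorems. Section 5 compares with the batch update and studies longer warm starts. The proofs are in the appendices.

### 1.1 Notations

We write $x_+=\max\{x,0\}$, $\mathbb 1[\cdot]$ for an indicator, and $\Phi$ and $\varphi$ for the standard normal distribution function and density. The letters $c,C$ denote positive constants that may change between lines. They may depend on the instance, except in Section 5.2 and Appendix E.

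### 1.2 Related works

**One-pass GLB algorithms.** Jun et al. (2017) and Zhang et al. (2025) obtain $\widetilde O(\sqrt T)$ regret with one-pass updates that take a bound on $\|\theta^*\|_2$ as input. The update in OnlineTS needs no such input. It is the static extended Kalman filter. Truncated versions of it were analyzed for logistic regression by Bercu et al. (2020) and de Vilmarest & Wintenberger (2021), and a warm-started version by Lee et al. (2026). To our knowledge, neither its large deviation exponent nor its bandit regret without an eigenvalue condition was known.

**Approximate Thompson sampling and regret tails.** Phan et al. (2019) show that a small posterior approximation error can cause linear regret. A recent preprint (arXiv:2612.39248) proves finite-horizon stalling of Laplace TS on a logistic bandit, and linear regret for a nonconcave likelihood. Closest to our work, Fan & Glynn (2021) trace polynomial regret tails to early underestimation of the best arm. They obtain exponents that are ratios of divergences, and polynomial regret under misspecification. We use the same mechanism, but our likelihood is correct and our estimator is not a function of the sample mean. Our almost sure law parallels the laws of large numbers of Fan & Glynn (2022) and Han (2026) for Gaussian TS. Our regret decomposition follows Agrawal & Goyal (2017) and Kveton et al. (2019).

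**Large deviations of recursive algorithms.** Rate functions given by control problems are known for urns (Franchini, 2017), reinforced chains (Budhiraja & Waterbury, 2022) and stochastic approximation (Hult et al., 2025). Bounding rare events by subsolutions is also standard (Dupuis & Wang, 2007). Here the step size depends on the path and the state space is unbounded, so we argue directly.

## 2 PRELIMINARIES

### 2.1 Logistic bandits with basis contexts

Let $m(z)=\log(1+e^z)$ and $\mu=m'$. There are $K\ge2$ arms, and arm $a$ has context $e_a\in\mathbb R^K$. Its rewards are independent Bernoulli variables with mean $\mu(\theta_a^*)$, and we call $\theta^*_a$ its logit. We assume $\theta_1^*>\theta_2^*\ge\dots\ge\theta_K^*$. If $N_a(T)$ counts the plays of arm $a$, then

$$\mathrm{Reg}(T)=\sum_{a\ge2}\Delta_aN_a(T),\qquad \Delta_a=\mu(\theta_1^*)-\mu(\theta_a^*).$$

The Kullback–Leibler divergence between the Bernoulli laws with logits $z$ and $y$ is

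$$\mathrm{KL}(z,y)=m(y)-m(z)-\mu(z)(y-z)=\int_z^y(y-x)\mu'(x)\,dx.\tag{2.1}$$

We often use $\mu'=\mu(1-\mu)\le1/4$ and $\mu''=(1-2\mu)\mu'$. The latter gives $\mu'(x)\le e^{|x-z|}\mu'(z)$.

### 2.2 Online Thompson sampling

We take the prior $\mathcal N(0,\lambda^{-1}\mathbf I_K)$ with any $\lambda>0$. The precision matrix of OnlineTS then stays diagonal. Each arm has a *state* $(z,\omega)$, consisting of a mean and a precision, which starts at $(0,\lambda)$. In round $t$, arm $a$ draws the sample $z+\xi_{a,t}/\sqrt\omega$, where the $\xi_{a,t}$ are independent standard normal variables. The arm with the largest sample is played, and only its state changes.

For $t\le t_0$, an arm with $S$ successes in $n$ plays has the batch Laplace state

$$n\mu(z)+\lambda z=S,\qquad \omega=\lambda+n\mu'(z).\tag{2.2}$$

For $t>t_0$, the successive rewards $r_1,r_2,\dots$ of an arm update its state by

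$$\omega_{n+1}=\omega_n+\mu'(z_n),\qquad z_{n+1}=z_n+\frac{r_{n+1}-\mu(z_n)}{\omega_{n+1}}.\tag{2.3}$$

In particular, $\omega_n\ge\lambda$ and $|z_{n+1}-z_n|\le1/\lambda$. We call the algorithm with $t_0=\infty$ *batch Laplace TS*.

## 3 THE ONE-PASS RATE FUNCTION

Consider one arm with true logit $\vartheta$. By Cramér's theorem, the batch estimator is near $z$ with precision near $\omega$ with probability about $e^{-\omega J(z)}$, where

$$J(z)=\mathrm{KL}(z,\vartheta)/\mu'(z).$$

The following function plays the same role for (2.3).

**Proposition 3.1.** *Let $\vartheta>0$. There is a unique $C^2$ function $I$ on $(-\infty,\vartheta)$ such that $y(z):=\vartheta+I'(z)$ satisfies*

$$\mu'(z)I(z)+\mathrm{KL}(z,y(z))=\mathrm{KL}(z,\vartheta),\qquad \operatorname{sign}(y(z)-z)=\operatorname{sign}(z).\tag{3.1}$$

*Moreover, $I'<0$ and $0<I\le J$. Equality $I=J$ holds only at $0$, where $I(0)=4\log\cosh(\vartheta/2)$.*

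For $\vartheta>0$ and $\tau<\vartheta$, define

$$\gamma(\vartheta,\tau)=\inf_{z<\tau}\frac{2I(z)}{(\tau-z)^2}.\tag{3.2}$$

**Proposition 3.2.** *The function $\gamma(\vartheta,\cdot)$ is positive and continuous. For $0\le z<\vartheta$,*

$$I(z)\le I(0)\,\frac{\mu(\vartheta)-\mu(z)}{\mu(\vartheta)-1/2}.\tag{3.3}$$

*Consequently, $\gamma(\vartheta,\tau)\le8\tau^{-2}\log\cosh(\vartheta/2)$ for $\tau>0$, and $\gamma(\vartheta,\tau)\le2e^2\vartheta e^{-\tau}$ for $\tau\ge2$.*

**Intuition of $I$.** To first order, (2.3) increases $\omega_n\mu(z_n)$ by $\mu'(z_n)r_{n+1}$. The fitted mean is therefore an average of the rewards with weights $\mu'(z_n)$. One failure observed at $0$ weighs as much as about $e^z/4$ failures observed at a large level $z$. This explains the factor $e^{-\tau}$ above.

## 4 THEORETICAL RESULTS

### 4.1 Concentration result

Let $Q_n(\tau)=\omega_n(\tau-z_n)_+^2/2$. An arm in state $(z_n,\omega_n)$ needs roughly $e^{Q_n(\tau)}$ rounds to draw a sample above $\tau$.

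**Theorem 4.1.** *Run (2.3) from any fixed state with $\omega_0\ge\lambda$, on independent rewards with logit $\vartheta\in\mathbb R$. Let $\tau<\vartheta$.*

*(i) For every $\eta>0$, $\ \mathbb E\,\#\{n:|z_n-\vartheta|>\eta\}<\infty$. Hence $z_n\to\vartheta$ and $\omega_n/n\to\mu'(\vartheta)$ almost surely.*

*(ii) If $\vartheta\le0$ and $\beta=1$, or if $\vartheta>0$ and $0<\beta<\gamma(\vartheta,\tau)$, then*

$$\mathbb E\sum_{n\ge0}\mathbb 1[z_n\le\tau]\,e^{\beta Q_n(\tau)}<\infty.\tag{4.1}$$

*(iii) If $\vartheta>0$, then as $x\to\infty$, both $\mathbb P(\sup_nQ_n(\tau)\ge x)$ and $\mathbb P(\max_{n\le x^2}Q_n(\tau)\ge x)$ equal $e^{-\gamma(\vartheta,\tau)x+o(x)}$.*

### 4.2 Regret analysis

Define

$$C^*=\sum_{a\ge2}\frac{2\Delta_a}{\mu'(\theta_a^*)(\theta_1^*-\theta_a^*)^2},\tag{4.2}$$

and write $\gamma=\gamma(\theta_1^*,\theta_2^*)$ when $\theta_1^*>0$.

**Theorem 4.2.** *For every $\lambda>0$ and every fixed finite $t_0\ge0$, OnlineTS satisfies the following as $T\to\infty$.*

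*(i) $\mathrm{Reg}(T)/\log T\to C^*$ almost surely.*

*(ii) If $\theta_1^*\le0$, or if $\theta_1^*>0$ and $\gamma>1$, then $\mathbb E\,\mathrm{Reg}(T)/\log T\to C^*$.*

*(iii) If $\theta_1^*>0$ and $\gamma\le1$, then*

$$\mathbb E\,\mathrm{Reg}(T)=T^{1-\gamma+o(1)},\qquad \mathbb P\big(\mathrm{Reg}(T)\ge\Delta_2T/2\big)=T^{-\gamma+o(1)}.$$

Parts (i) and (ii) give a theoretical account of the good behavior observed with basis contexts. The exponent in (iii) depends on neither $\lambda$ nor $t_0$.

The threshold is sharp. Since $8\log\cosh(\vartheta/2)<\vartheta^2$ for $\vartheta>0$, Proposition 3.2 gives $\gamma<1$ whenever $\theta_1^*>0$ and $\theta_2^*$ is close enough to $\theta_1^*$. Thus *the expected regret is logarithmic for all choices of the other arms if and only if the best mean is at most $1/2$.*

For example, take the means $0.999$ and $0.998$. Using $z=4.3$ in (3.3) gives $\gamma<0.16$, so the expected regret eventually exceeds $T^{0.84}$. For the means $0.002$ and $0.001$, it is logarithmic.

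## 5 BATCH UPDATES AND WARM STARTS

### 5.1 Comparison with the batch update

Gaussian approximation alone does not account for these exponents.

**Theorem 5.1.** *For every $\alpha<1$ there is a two-armed instance with the following property. For every $\lambda>0$, batch Laplace TS has $\mathbb E\,\mathrm{Reg}(T)=O(\log T)$, whereas OnlineTS with any fixed finite $t_0$ has $\mathbb E\,\mathrm{Reg}(T)\ge T^\alpha$ for all large $T$.*

### 5.2 Sensitivity to the phase transition time

The bad event in Theorem 4.2 becomes rare as $T$ grows. The next theorem shows that this can take doubly exponentially long in $\theta_2^*$. It also allows $t_0$ to depend on $T$.

**Theorem 5.2.** *There are $C,p>0$, depending only on $\lambda$ and $K$, such that whenever $T\ge C$ and $e^{\theta_2^*}\ge C(t_0^2+\log T)$,*

$$\mathbb P\big(N_1(T)\le C\log^2T\big)\ge p.$$

**Corollary 5.3.** *Let $K=2$ and $t_0\le(\log T)^{O(1)}$, and let $T$ be large.*

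*(i) Some instance with $\|\theta^*\|_2=O(\log\log T)$ has $\mathrm{Reg}(T)\ge cT/(t_0^2+\log T)$ with probability at least $p$.*

*(ii) If $\theta^*\sim\mathcal N(0,\lambda^{-1}\mathbf I_2)$, the Bayesian regret of OnlineTS is at least $T\exp(-O((\log\log T)^2))$.*

The corollary covers the rule $t_0\asymp\log^2(1/\delta)$ of Anonymous (2027) with $\delta=1/T$ and a fixed proportionality constant. In the setting of (ii), exact TS has Bayesian regret $O(\sqrt T)$ (Russo & Van Roy, 2016). These results do not contradict the guarantee under (A3). They show that (A3) cannot simply be dropped.

## 6 CONCLUSION

We determined the regret exponent of OnlineTS on every logistic bandit with basis contexts and a unique best arm. Freezing the curvatures leaves the typical regret logarithmic, but it can raise the expected regret from logarithmic to nearly linear.

For basis contexts there is a simple remedy. Multiplying each reward by an independent fair bit puts all means below $1/2$, so Theorem 4.2(ii) applies on every instance. Our lower bounds concern OnlineTS as a general GLB algorithm, while our upper bounds do not cover correlated contexts or other links. At $\gamma=1$, we determine the expected regret only up to a factor $T^{o(1)}$.

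## A PROOFS FOR SECTION 3

Let $\Lambda(x)=m(\vartheta+x)-m(\vartheta)$ be the cumulant generating function of a reward, and set

$$\mathcal Hf=\mu'f-\mu f'+\Lambda(f').$$

By (2.1), the equation in (3.1) is $\mathcal HI=0$.

**Proof of Proposition 3.1.** Put $h(z,y)=\mathrm{KL}(z,\vartheta)-\mathrm{KL}(z,y)$ and $F=h/\mu'(z)$. Then $\partial_zh=\mu'(z)(y-\vartheta)$ and $\partial_yh=\mu(z)-\mu(y)$. Consider the planar system

$$\dot z=\mu(y)-\mu(z),\qquad \dot y=(2\mu(z)-1)\,h(z,y).$$

Its solutions are global because $|h|\le|y-\vartheta|$. Its only equilibria are $(0,0)$ and $(\vartheta,\vartheta)$. Using $\mu''=(1-2\mu)\mu'$, we find that along solutions

$$\dot F=(y-\vartheta)\dot z.\tag{A.1}$$

The Jacobian at the origin has rows $(-1/4,\,1/4)$ and $(h(0,0)/2,\,0)$. Its determinant is negative, so the origin is a saddle. The positive eigenvalue $\varrho$ has eigenvector $(1,1+4\varrho)$. By the stable manifold theorem, the unstable manifold is locally a smooth graph $y(z)$ with slope greater than one at $0$. We follow its two branches.

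The right branch starts in $\{0<z<y<\vartheta\}$, where $h$, $\dot z$ and $\dot y$ are positive. The line $y=\vartheta$ is invariant, and $\dot y>0=\dot z$ on the diagonal between the two equilibria. The branch therefore stays in this region and increases to $(\vartheta,\vartheta)$.

The left branch starts in $\{y<z<0,\ F>0\}$. There $\dot z<0$ and $\dot y<0$, and $\dot F>0$ by (A.1). On the negative diagonal $\dot y<0=\dot z$, so the branch stays in this region. If $z$ had a finite limit, then $\dot z$ would tend to zero, and the branch would converge to an equilibrium with $z<0$. Hence $z\to-\infty$.

The manifold is thus a smooth graph over $(-\infty,\vartheta)$. Set $I(z)=F(z,y(z))>0$. By (A.1), $I'=y-\vartheta<0$, so (3.1) holds. The comparison with $J$ follows from (3.1), and $\mathrm{KL}(0,\vartheta)=\log\cosh(\vartheta/2)$.

For uniqueness, note that any two solutions $I_1,I_2$ agree at $0$. For $z>0$, the function $\mathrm{KL}(z,\cdot)$ increases on $(z,\infty)$, so (3.1) gives $(I_1-I_2)(I_1'-I_2')\le0$. For $z<0$ the inequality is reversed. Thus $(I_1-I_2)^2$ is largest at $0$, where it vanishes. ∎

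**Proof of Proposition 3.2.** For $z<0$ we have $I'(z)<z-\vartheta$, so $I(z)\ge z^2/2$. Therefore

$$\gamma(\vartheta,\tau)^{-1/2}=\sup_{z<\vartheta}\frac{(\tau-z)_+}{\sqrt{2I(z)}}$$

is positive and finite for $\tau<\vartheta$. It is convex in $\tau$, hence continuous.

Since $\Lambda(x)\ge\mu(\vartheta)x$, the equation $\mathcal HI=0$ gives $\mu'I+(\mu(\vartheta)-\mu)I'\le0$. So $I/(\mu(\vartheta)-\mu)$ is non-increasing, which proves (3.3). The right side of (3.3) is at most $2I(0)(1-\mu(z))\le4\vartheta e^{-z}$. Taking $z=0$ and $z=\tau-2$ in (3.2) gives the two bounds on $\gamma$. ∎

## B PROOF OF THEOREM 4.1

Let $\mathcal F_n=\sigma(r_1,\dots,r_n)$. Both $\omega_{n+1}$ and

$$s_n:=\mu'(z_n)/\omega_{n+1}=1-\omega_n/\omega_{n+1}$$

are $\mathcal F_n$-measurable. If $f'$ is locally Lipschitz, Taylor's theorem gives

$$\omega_{n+1}f(z_{n+1})-\omega_nf(z_n)=\mu'(z_n)f(z_n)+f'(z_n)\big(r_{n+1}-\mu(z_n)\big)+R_n,\tag{B.1}$$

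$$|R_n|\le\frac{(r_{n+1}-\mu(z_n))^2}{2\omega_{n+1}}\operatorname{ess\,sup}|f''|,$$

where the supremum is taken between $z_n$ and $z_{n+1}$.

### B.1 Upper bounds

Call $f\in C^1(\mathbb R)$ *admissible* if $f'$ is Lipschitz, $\mathcal Hf\le0$, and one of the following holds:

- (F1) $|f''|\le C\mu'$ almost everywhere.
- (F2) $f(z)=A(b-z)_+^2/2$ for some $A\ge1$ and $b\in\mathbb R$.

**Lemma B.1.** *Let $f$ be admissible. Suppose that $f(z)-g(z)\ge c(1+z^2)$ on a Borel set $\mathcal S$. Then*

$$\mathbb E\sum_n\mathbb 1[z_n\in\mathcal S]\,e^{\omega_ng(z_n)}<\infty.$$

*Proof.* Put $W_n=\omega_nf(z_n)$. Let $\widetilde{\mathbb E}$ denote the conditional expectation under which $r_{n+1}$ has logit $\vartheta+f'(z_n)$. By (B.1),

$$\mathbb E[e^{W_{n+1}-W_n}\mid\mathcal F_n]=e^{\mathcal Hf(z_n)}\,\widetilde{\mathbb E}e^{R_n}\le\widetilde{\mathbb E}e^{R_n}.$$

We claim that $\widetilde{\mathbb E}|R_n|\le Cs_n$. Under (F1), this holds because the step has length at most $1/\lambda$. Under (F2), $R_n=0$ if $z_n>b+1/\lambda$. Otherwise, the bound $f'(z)\le z-b$ gives

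$$\widetilde{\mathbb E}(r_{n+1}-\mu(z_n))^2\le\mu(\vartheta+f'(z_n))+\mu(z_n)\le Ce^{z_n}\le C\mu'(z_n),$$

which proves the claim.

Since $R_n$ is uniformly bounded, $\widetilde{\mathbb E}e^{R_n}\le1+ks_n\le(\omega_{n+1}/\omega_n)^k$ for a constant $k$. Hence $M_n=\omega_n^{-k-1}e^{W_n}$ satisfies $\mathbb E[M_{n+1}\mid\mathcal F_n]\le(1-s_n)M_n$, and so $\mathbb E\sum_ns_nM_n\le M_0$.

Finally, $\omega_{n+1}\le(1+1/(4\lambda))\omega_n$. For $z_n\in\mathcal S$ this yields

$$e^{\omega_ng(z_n)}\le e^{W_n}e^{-c\omega_n}e^{-c\lambda z_n^2}\le Ce^{W_n}\omega_n^{-k-2}\mu'(z_n)\le Cs_nM_n.\qquad∎$$

**Proof of (i) and (ii).** We treat the tails first, and then bounded sets.

*Tails.* Let $A\ge1$, $b=\log(\mu(\vartheta)/A)$ and $f(z)=A(b-z)_+^2/2$. For $z\ge b$ we have $\mathcal Hf=0$. For $u=b-z>0$, use $\mu'(z)\le\mu(z)\le e^z$ and $\Lambda(-Au)\le-\mu(\vartheta)(1-e^{-u})$ to get

$$\mathcal Hf(z)\le\mu(\vartheta)\big[e^{-u}(u+u^2/2)-(1-e^{-u})\big]\le0.$$

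Take $A=\beta+1$ and $g(z)=\beta(\tau-z)^2/2$. Lemma B.1 applies on $\mathcal S=(-\infty,-B]$ for large $B$. This handles the left tail in both (i) and (ii). The right tail in (i) follows from the symmetry $(z,r,\vartheta)\mapsto(-z,1-r,-\vartheta)$.

*Bounded sets in (i).* Let $D=\mu-\mu(\vartheta)$ and $f=8D^2$, which satisfies (F1). Hoeffding's lemma gives $\Lambda(x)\le\mu(\vartheta)x+x^2/8$, so

$$\mathcal Hf\le8\mu'D^2(4\mu'-1)\le0.$$

Apply Lemma B.1 with $g=0$ on $\{|z|\le B,\ |z-\vartheta|>\eta\}$.

*Bounded sets in (ii), $\vartheta\le0$.* Let $f(z)=(\vartheta-z)_+^2/2$. For $z\le\vartheta$,

$$\mathcal Hf(z)=\mu'(z)(\vartheta-z)^2/2-\mathrm{KL}(z,\vartheta)\le0,$$

by (2.1) and because $\mu'$ increases on $(-\infty,0]$. Apply Lemma B.1 with $g(z)=(\tau-z)^2/2$ on $[-B,\tau]$.

*Bounded sets in (ii), $\vartheta>0$.* Let $\bar I$ equal $I$ on $[-B,\vartheta)$, and continue it to the left by its tangent line at $-B$. For $z<-B$ we have $(\mathcal H\bar I)'=\mu''\bar I>0$. Hence $\mathcal H\bar I\le0$ on $(-\infty,\vartheta)$.

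For $\varepsilon>0$, choose a smooth convex function $\phi$ that vanishes on $[0,\varepsilon/2]$ and has slope one on $[\varepsilon,\infty)$. Put $f=\phi\circ\bar I$. Since $I\le J$ and $J(\vartheta)=0$, the function $f$ vanishes near $\vartheta$, and we extend it by zero. Then $f''$ is bounded with compact support, so (F1) holds.

With $\alpha=\phi'(\bar I)\in[0,1]$, convexity gives $f\le\alpha\bar I$ and $\Lambda(\alpha\bar I')\le\alpha\Lambda(\bar I')$. Thus $\mathcal Hf\le\alpha\mathcal H\bar I\le0$. On $[-B,\tau]$,

$$f(z)-\beta(\tau-z)^2/2\ge\big(1-\beta/\gamma(\vartheta,\tau)\big)I(\tau)-\varepsilon.$$

The right side is positive for small $\varepsilon$, and Lemma B.1 applies. ∎

### B.2 Lower bound

**Proof of (iii).** The upper bound follows from (4.1) and Markov's inequality. For the lower bound, we change the measure so that the estimate first stays near $0$ and then moves to a target $v$.

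Fix $v<\tau$ with $v\ne0$, and fix $\eta\in(0,\tau-v)$. Since $J(0)=I(0)$, we can choose $u$ strictly between $0$ and $v$ with $J(u)-I(u)<\eta/2$. Let $\mathcal U\subset(-\infty,\vartheta)\setminus\{0\}$ be a compact interval with $u$ and $v$ in its interior. On a neighborhood of $\mathcal U$, define

$$\psi(z)=\exp\int_z^v\frac{\mu'(x)}{\mu(y(x))-\mu(x)}\,dx.$$

By the sign condition in (3.1), $\psi$ is strictly monotone, $\psi(v)=1$, and $\rho:=1/\psi(u)<1$.

For large $w$, define a law $\mathbb Q$ as follows. The first $n_0=\lfloor\rho w/\mu'(u)\rfloor$ rewards have logit $u$. After that, $r_{n+1}$ has logit $y(z_n)$ until

$$\sigma=\min\{n\ge n_0:\ \omega_n\ge w\ \text{ or }\ z_n\notin\mathcal U\}.$$

Since $\mu'$ is bounded below on $\mathcal U$, we have $\sigma\le Cw$ surely. All limits and error terms below are in $\mathbb Q$-probability as $w\to\infty$.

*First stage.* Part (i), applied with logit $u$, gives $z_{n_0}\to u$ and $\omega_{n_0}/w\to\rho$. By the law of large numbers, this stage contributes $\rho wJ(u)+o(w)$ to $\log(d\mathbb Q/d\mathbb P)$.

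*Second stage.* The steps now have size $O(1/w)$. For $f\in\{\psi,I\}$, the remainders in (B.1) therefore sum to $O(1)$ over this stage.

For $f=\psi$, the main term of (B.1) equals $\psi'(z_n)(r_{n+1}-\mu(y(z_n)))$, which is a bounded $\mathbb Q$-martingale difference. Thus

$$\omega_\sigma\psi(z_\sigma)=\omega_{n_0}\psi(z_{n_0})+o(w)=w+o(w).$$

Because $\omega_{n_0}\le\omega_\sigma\le w+1/4$, the value $\psi(z_\sigma)$ lies within $o(1)$ of $[1,1/\rho]$. So $z_\sigma$ lies within $o(1)$ of the segment from $u$ to $v$, and hence in $\mathcal U$. It follows that $\omega_\sigma\ge w$ with probability tending to one, and then that $z_\sigma\to v$.

Since $\mathcal HI=0$, each log-likelihood ratio increment in this stage is

$$I'(z_n)r_{n+1}-\Lambda(I'(z_n))=\mu'(z_n)I(z_n)+I'(z_n)(r_{n+1}-\mu(z_n)).$$

By (B.1), these increments sum to $wI(v)-\rho wI(u)+o(w)$.

*Conclusion.* With $\mathbb Q$-probability tending to one, we have $\omega_\sigma\ge w$ and $z_\sigma\le v+\eta$, and the total log-likelihood ratio is at most $w(I(v)+\eta)$. Take $w=2x/(\tau-v-\eta)^2$. For large $x$,

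$$\mathbb P\Big(\max_{n\le x^2}Q_n(\tau)\ge x\Big)\ge\frac12\exp\Big(-x\,\frac{2(I(v)+\eta)}{(\tau-v-\eta)^2}\Big).$$

Let $\eta\to0$ and optimize over $v$. Excluding $v=0$ does not change the infimum in (3.2). ∎

## C PROOF OF THEOREM 4.2

The states at time $t_0$ take finitely many values, so we may condition on them. Draw all later rewards of each arm in advance. They determine the state $(z_{a,n},\omega_{a,n})$ of arm $a$ after $n$ further plays. Write

$$p_{a,n}(\tau)=\Phi\big(\sqrt{\omega_{a,n}}\,(z_{a,n}-\tau)\big)$$

for the probability that a sample from this state exceeds $\tau$. The next lemma holds for arbitrary state sequences and from any starting round.

**Lemma C.1.** *Condition on the state sequences, and consider at most $T$ rounds.*

*(a) The number $L_T$ of rounds in which all samples are at most $\tau$ has expectation at most $\sum_n\min\{T,\ 1/p_{1,n}(\tau)-1\}$.*

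*(b) Suppose that $z_{1,\nu}+\sqrt{2\log T/\omega_{1,\nu}}\le\tau$. Then arm 1 is played at most $\nu$ times with probability at least $\frac12\prod_{n\ge0}p_{2,n}(\tau)$.*

*Proof.* (a) While arm 1 is in its $n$th state, consider the rounds in which all other samples are at most $\tau$. In each of them, arm 1 exceeds $\tau$ with probability $p_{1,n}(\tau)$, and is then played. The contribution of this state to $L_T$ is thus dominated by a geometric variable with mean $1/p_{1,n}(\tau)-1$. It is also at most $T$.

(b) With probability at least $1/2$, we have $\xi_{1,t}\le\sqrt{2\log T}$ in all rounds. Condition on all $\xi_{a,t}$ with $a\ne2$, and assume this event. In its $\nu$th state, arm 1 then never exceeds $\tau$. It suffices that the winning sample always exceeds $\tau$.

Let $n(t)$ count the plays of arm 2 in the first $t$ rounds, and set

$$X_t=\mathbb 1[\text{the first }t\text{ winning samples exceed }\tau]\prod_{n\ge n(t)}p_{2,n}(\tau).$$

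If an arm other than 2 exceeds $\tau$ in round $t+1$, then $X_{t+1}\ge X_t$. Otherwise the indicator survives with probability $p_{2,n(t)}(\tau)$, in which case arm 2 is played and this factor leaves the product. So $X_t$ is a submartingale, and the indicator survives with probability at least $X_0$. ∎

Call $n$ *$\eta$-good* for arm $a$ if $|z_{a,n}-\theta_a^*|\le\eta$, and *$\eta$-bad* otherwise.

**Lemma C.2.** *Suppose that all precisions are at least $\lambda$, and that the following hold.*

- *(P1) For each arm and each $\eta>0$, the number of $\eta$-bad indices has finite expectation.*
- *(P2) For each arm and each $\eta>0$, the precision at the $j$th $\eta$-good index is at least $c_\eta(j-1)$, where $c_\eta>0$.*
- *(P3) Arm 1 satisfies (4.1) at some level $\tau'\in(\theta_2^*,\theta_1^*)$, with some $\beta\in(0,1]$.*

*Then $\mathrm{Reg}(T)\le C\log T+Y_T$, where $Y_T\ge0$ and $\mathbb EY_T\le CT^{1-\beta}$.*

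*Proof.* Fix $\tau\in(\theta_2^*,\tau')$ and $\eta=(\tau-\theta_2^*)/2$. A play of an arm $a\ge2$ is either counted by $L_T$ or comes from a sample above $\tau$.

Among plays of the second kind, those from states with $p_{a,n}(\tau)\le1/T$ have expected number at most one. Each remaining state accounts for at most one play. At a good index, $p_{a,n}(\tau)\le e^{-\omega_{a,n}\eta^2/2}$. By (P2), at most $1+C\log T$ good indices remain, and (P1) controls the bad ones.

To bound $\mathbb EL_T$, use Lemma C.1(a). If $z_{1,n}>\tau'$, then

$$1/p_{1,n}(\tau)-1\le e^{-\omega_{1,n}(\tau'-\tau)^2/2}.$$

These terms have finite expected sum by (P1) and (P2).

If $z_{1,n}\le\tau'$, then $1/p_{1,n}(\tau)\le Ce^{Q_n(\tau')}$. For $z_{1,n}>\tau$ this holds because $p_{1,n}(\tau)\ge1/2$. For $z_{1,n}\le\tau$ it follows from $\omega_{1,n}\ge\lambda$ and the bound $\Phi(-x)\ge(x'-x)\varphi(x')$ for $0\le x<x'$. Thus

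$$\min\{T,\,1/p_{1,n}(\tau)\}\le CT^{1-\beta}e^{\beta Q_n(\tau')},$$

and (P3) completes the proof. ∎

**Proof of Theorem 4.2(i).** Condition on state sequences that satisfy the limits in Theorem 4.1(i). For $\tau>\theta_a^*$, put $c_a(\tau)=\mu'(\theta_a^*)(\tau-\theta_a^*)^2/2$. Both $\omega_{a,n}(\tau-z_{a,n})_+^2/2$ and $-\log p_{a,n}(\tau)$ equal $n(c_a(\tau)+o(1))$. Fix $a\ge2$.

First take $\tau\in(\theta_2^*,\theta_1^*)$. Then $\sum_n(1/p_{1,n}(\tau)-1)<\infty$, so by Lemma C.1(a) the winning sample eventually always exceeds $\tau$. By the Borel–Cantelli lemma, $\xi_{a,t}^2\le2(1+\eta)\log t$ eventually, for every $\eta>0$. A play of arm $a$ from its $n$th state at a large time $t$ thus requires $n(c_a(\tau)+o(1))\le(1+\eta)\log t$. Hence

$$\limsup_T N_a(T)/\log T\le1/c_a(\tau).$$

Next take $\tau>\theta_1^*$. Then $\pi:=\inf_{b,n}(1-p_{b,n}(\tau))>0$. In its $n$th state, arm $a$ is played with probability at least $\pi^{K-1}p_{a,n}(\tau)$ per round. By Markov's inequality and the Borel–Cantelli lemma, it spends at most $n^2/p_{a,n}(\tau)$ rounds in this state for all large $n$. Its $n$th play therefore occurs by time $e^{n(c_a(\tau)+o(1))}$, so

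$$\liminf_T N_a(T)/\log T\ge1/c_a(\tau).$$

Let $\tau\to\theta_1^*$ in both bounds. ∎

**Proof of Theorem 4.2(ii).** Theorem 4.1(i) gives (P1), and (P2) is immediate from (2.3). Theorem 4.1(ii), together with the continuity of $\gamma(\theta_1^*,\cdot)$ when $\theta_1^*>0$, gives (P3) with $\beta=1$. Lemma C.2 then yields $\mathbb E(\mathrm{Reg}(T)/\log T-C)_+\to0$ for some $C\ge C^*$. Part (i) and bounded convergence give the claim. ∎

**Proof of Theorem 4.2(iii).** Now (P3) holds for every $\beta\in(0,\gamma)$, so $\mathbb E\,\mathrm{Reg}(T)\le T^{1-\gamma+o(1)}$. Markov's inequality gives the upper bound on the probability.

For the lower bounds, take $\tau<\theta_2^*$. By Theorem 4.1(i), the product $\prod_np_{2,n}(\tau)$ is almost surely positive. It is independent of the rewards of arm 1. Combining Lemma C.1(b) with Theorem 4.1(iii) at $x=\log T$ gives

$$\mathbb P\big(N_1(T)\le t_0+\log^2T\big)\ge\tfrac12\,\mathbb E\Big[\prod_np_{2,n}(\tau)\Big]\,T^{-\gamma(\theta_1^*,\tau)+o(1)}.$$

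On this event $\mathrm{Reg}(T)\ge\Delta_2T/2$ for large $T$. Let $\tau\uparrow\theta_2^*$. ∎

## D PROOF OF THEOREM 5.1

Take $\theta^*=(\vartheta,s-1)$ with $\vartheta=5s^2$ and $s\ge3$. Proposition 3.2 gives $\gamma\le10e^3s^2e^{-s}$. For large $s$, Theorem 4.2(iii) proves the claim for OnlineTS.

For batch Laplace TS we verify (P1)–(P3). We first show that

$$J(z)\ge(s-z)^2\qquad\text{for all }z\le s.\tag{D.1}$$

By (2.1) and $\mu'(z+x)\ge e^{-x}\mu'(z)$ for $x\ge0$, we have $J(z)\ge\vartheta-z-1$. For $|z|\le s$, this is at least $4s^2\ge(s-z)^2$. For $z<-s$, we have $\mathrm{KL}(z,\vartheta)\ge\mathrm{KL}(0,\vartheta)=J(0)/4\ge s^2$. Hence $J(z)\ge s^2e^{|z|}\ge4z^2\ge(s-z)^2$.

Let $(z,\omega)$ be the state (2.2) after $S$ successes in $n$ plays. Changing the logit from $\vartheta$ to $z$ gives

$$\mathbb P(S\text{ successes})\le e^{S(\vartheta-z)-n(m(\vartheta)-m(z))}=e^{-n\mathrm{KL}(z,\vartheta)+\lambda z(\vartheta-z)}.\tag{D.2}$$

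There are $n+1$ values of $S$, and $z(\vartheta-z)$ is bounded above. So (D.2) and its analogue for arm 2 prove (P1). Property (P2) follows from (2.2).

For $z\le s$, multiply (D.2) by $e^{\omega(s-z)^2/2}$. By (D.1), and because $z(\vartheta-z)+(s-z)^2/2$ is bounded above, the product is at most $Ce^{-n\mathrm{KL}(s,\vartheta)/2}$. Summing over $S$ and $n$ proves (P3) with $\tau'=s$ and $\beta=1$. Lemma C.2, applied from the first round, gives $\mathbb E\,\mathrm{Reg}(T)=O(\log T)$. ∎

## E PROOF OF THEOREM 5.2

In this appendix, $c$ and $C$ depend only on $\lambda$ and $K$. The key fact is that the recursion cannot reach a large estimate without an exponentially large precision, whatever the rewards.

**Lemma E.1.** *Run (2.3) from $(z_0,\omega_0)$ with $\omega_0\ge\lambda$, on any binary rewards. Put $c_0=\lambda\mu(-\max\{|z_0|,1/\lambda\})$. Then $\omega_n\ge c_0e^{|z_n|}$ and $\omega_n^2\ge c_0n$ for all $n$.*

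*Proof.* Let $q_n=1-\mu(z_n)$. We show by induction that $\omega_nq_n\ge c_0$. If $r_{n+1}=0$, both factors increase. If $r_{n+1}=1$ and $z_n\le0$, then $z_{n+1}\le1/\lambda$, which suffices. If $r_{n+1}=1$ and $z_n>0$, the convexity of $1-\mu$ on $[0,\infty)$ gives

$$\omega_{n+1}q_{n+1}\ge\omega_{n+1}q_n-\mu'(z_n)q_n=\omega_nq_n.$$

By symmetry, $\omega_n\mu(-|z_n|)\ge c_0$. This gives the first claim, and also $\omega_{n+1}^2\ge\omega_n^2+2\omega_n\mu'(z_n)\ge\omega_n^2+c_0$. ∎

Let $(z_n,\omega_n)$ be the states that arm 2 would pass through if it were played in every round. Thus (2.2) applies for $n\le t_0$, and (2.3) applies afterwards. Put $n_1=t_0+t_0^2$.

**Lemma E.2.** *Suppose that $e^{\theta_2^*}\ge C(t_0^2+1)$ for a large enough $C$. There is $C'=C'(\lambda)$ such that, with probability at least $1/2$,*

$$z_n\ge\min\{\theta_2^*,\tfrac14\log(n+1)\}-C'\ \ \text{ for all }n\ge0,\qquad \omega_n\ge cn^{1/4}\ \ \text{ for all }n>n_1.\tag{E.1}$$

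*Proof.* Let $\varepsilon=1-\mu(\theta_2^*)\le e^{-\theta_2^*}$ and $q_n=1-\mu(z_n)$. We work on the event that the first $n_1$ rewards are successes and

$$\sum_{k=t_0}^{n-1}\mu'(z_k)(1-r_{k+1})\le1+2\varepsilon\omega_n\qquad\text{for all }n\ge t_0.\tag{E.2}$$

The process $\exp\sum_{k=t_0}^{n-1}\mu'(z_k)(1-r_{k+1}-2\varepsilon)$ is a supermartingale. By Ville's inequality, (E.2) fails with probability at most $1/e$. Our event therefore has probability at least $1-n_1\varepsilon-1/e\ge1/2$.

*Indices $n\le n_1$.* For $n\le t_0$, (2.2) reads $n=\lambda z_n(1+e^{z_n})$ and $\omega_n=\lambda(1+z_n\mu(z_n))$. Hence $z_n\ge0$,

$$\tfrac12\log(n+1)-C\le z_n\le\log(n+1)+C,\qquad \omega_nq_n\le\lambda.$$

For $t_0\le n\le n_1$, successes only increase $z_n$, and $n+1\le(t_0+1)^2$. This proves (E.1) for $n\le n_1$.

*Precision for $n>n_1$.* Apply Lemma E.1 from index $t_0$, where $c_0\ge c/(t_0+1)$. It gives $\omega_n^2\ge c(n-t_0)/(t_0+1)\ge c\sqrt n$.

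*Estimate for $n>n_1$.* Apply (B.1) to $f=1-\mu$. The main term is $\mu'(z_k)(1-r_{k+1})$. The remainder is at most $Cs_k(1-r_{k+1}+q_k)$, where $s_k=1-\omega_k/\omega_{k+1}\le\mu'(z_k)/\lambda$. Summing and using (E.2), we get for all $n\ge t_0$

$$\omega_nq_n\le C\Big(1+\varepsilon\omega_n+\sum_{k=t_0}^{n-1}q_ks_k\Big).\tag{E.3}$$

Since $\sum_ks_k\le\log(\omega_n/\lambda)$, this first gives $q_n\le C(\varepsilon+\omega_n^{-1/2})$. Insert this bound into (E.3), and use $\omega_k^{-1/2}s_k\le2(\omega_k^{-1/2}-\omega_{k+1}^{-1/2})$. For $n>n_1$ we obtain

$$q_n\le C(\varepsilon+1/\omega_n)\le C(\varepsilon+n^{-1/4}).$$

For $n\ge C$ the right side is at most $1/2$, so $e^{-z_n}\le2q_n$ and (E.1) follows. For smaller $n$, use $z_n\ge-n/\lambda$. ∎

**Proof of Theorem 5.2.** Condition on rewards that satisfy (E.1). Put $N=\lfloor e^{4\theta_2^*}\rfloor>n_1$ and $\tau=\theta_2^*-C'-1$.

*Arm 2 takes the lead.* Suppose that arm 2 has won the first $n<N$ rounds. All other arms are then in state $(0,\lambda)$, and $z_n\ge\frac14\log(n+1)-C'$. So arm 2 wins the next round with probability at least

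$$\max\Big\{\tfrac12\Phi(-C'\sqrt\lambda)^{K-1},\ \ 1-K\exp\big(-\tfrac\lambda4(\tfrac14\log(n+1)-C')_+^2\big)\Big\}.$$

The product of these bounds over all $n\ge0$ is a positive constant. Hence arm 2 wins the first $N$ rounds with probability at least $c$. If $N\ge T$, we are done.

*Arm 1 cannot catch up.* Otherwise, arm 1 starts (2.3) from $(0,\lambda)$, so Lemma E.1 holds for it with $c_0=\lambda\mu(-1/\lambda)$. Let $\nu$ be the first index with $\omega_{1,\nu}\ge2\log T$. For large $T$ we have $\nu\ge1$, and the lemma at index $\nu-1$ gives

$$\nu\le1+\frac{4\log^2T}{c_0},\qquad z_{1,\nu}\le\log\frac{2\log T}{c_0}+\frac1\lambda\le\tau-1.$$

The last inequality uses $e^{\theta_2^*}\ge C\log T$. Thus Lemma C.1(b) applies from round $N+1$. By (E.1), the product in that lemma is at least $\prod_{n\ge1}\Phi(cn^{1/8})>0$. Multiplying the probabilities proves the theorem. ∎

**Proof of Corollary 5.3.** Let $h=\log(C(t_0^2+\log T))=O(\log\log T)$, with $C$ from Theorem 5.2. If $\theta_2^*\in[h,h+1]$ and $\theta_1^*\in[h+2,h+3]$, then $\Delta_2\ge ce^{-h}$. Theorem 5.2 gives $\mathrm{Reg}(T)\ge cTe^{-h}$ with probability at least $p$, which is (i). This square of parameters has prior mass at least $ce^{-\lambda(h+3)^2}$, which gives (ii). ∎
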